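\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\FI}{D_{\mathrm{FI}}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\emod}{\epsilon_{\mathrm{model}}}
\newcommand{\escore}{\epsilon_{\mathrm{score}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\texttt{Blade} Revisited: A Short Convergence Proof using Quadratic Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{Blade} is a derivative-free sampler for Bayesian inverse problems with diffusion priors.
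Its convergence theorem bounds the time-averaged Fisher divergence between the sampler and a reference process in terms of the initial KL divergence and two approximation errors.
Existing proofs of such bounds differentiate the KL divergence along two Fokker--Planck equations or reverse the diffusions in time.
We give a short proof that does neither.
The exponential of each increment of a corrected log-likelihood ratio has mean at most one.
Summing over a partition and applying Fatou's lemma bounds the quadratic variation of this ratio, which controls the Fisher divergence.
The argument gives the original constants, treats all steps of the sampler at once, allows singular preconditioners, and needs no decay conditions on densities.
Two Gaussian examples settle how the original statement has to be read.
\end{abstract}

\section{Introduction}

In many inverse problems the forward model is a simulator that can be run but not differentiated. One observes
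\begin{equation}
y=\mathcal G(x^*)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_y^2I),
\end{equation}
and seeks samples from the posterior of $x^*\in\RR^n$. The \texttt{Blade} algorithm of \citet{zheng2025} alternates a likelihood step, in which a linear fit stands in for the derivative of $\mathcal G$, with a prior step driven by a learned score. Its main guarantee (Theorem~3.4 there) says that after $K$ iterations the time-averaged Fisher divergence from an exact reference process is $O(1/K)$, plus a weighted sum of the two approximation errors.

The original proof follows \citet{vempala2019}, \citet{sun2024} and \citet{wu2024}. It writes down two Fokker--Planck equations, differentiates the KL divergence under the integral sign, integrates by parts, and applies a Young inequality weighted by a pseudo-inverse. The differentiation and the integration by parts are formal. Justifying them is a separate piece of analysis, which has been done for nondegenerate noise under integrability or tail conditions \citep{bogachev2016,lacker2023,schaeffer2025}. A second route uses the time reversal of diffusions \citep{follmer1985,fontbona2016}, and must first establish the reversed dynamics.

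Both routes look for the Fisher divergence in the rate of change of an entropy. It also appears in the \emph{quadratic variation} of the log-likelihood ratio along a path, where it can be read off without any equation for the densities.

This paper makes the following contributions:
\begin{itemize}
\item We prove the convergence theorem of \texttt{Blade}, with its original constants, from one change of measure and one application of Fatou's lemma. Only textbook stochastic calculus is quoted.
\item The original proof tethers both processes to the same fixed point during a likelihood step. Our proof covers this case and, unchanged, the case where each particle is tethered to its own starting point and the divergence is conditioned on that point.
\item We show by example that this conditioning cannot be dropped, and that the constant $\delta$ must be defined as in the original proof rather than as printed in the original statement.
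\end{itemize}

\section{Background}\label{sec:background}

\textbf{Split Gibbs Sampling.}
Let $p$ be the prior and $f(x)=\|\mathcal G(x)-y\|^2/(2\sigma_y^2)$. For $\rho>0$, the split Gibbs sampler \citep{vono2019} targets
\[
\pi^{XZ}(x,z)\propto p(x)\exp\Bigl(-f(z)-\tfrac1{2\rho^2}\|x-z\|^2\Bigr),
\]
whose $x$-marginal we write as $\pi^X$. Its likelihood step updates $z$ given $x$, and its prior step updates $x$ given $z$. We call the value of $x$ that is held fixed during a likelihood step the \emph{anchor}.

\textbf{The Two Steps of \texttt{Blade}.}
Like \citet{zheng2025}, we work in continuous time and in the large particle limit. The likelihood step runs Langevin dynamics for time $t^\dagger$, preconditioned by the covariance $C_t$ of the particle distribution. It replaces $\nabla f$ by
\[
F_t(x)=\sigma_y^{-2}A_t^\top(\mathcal G(x)-y),
\]
where $A_t$ is the slope of the least squares affine fit to $\mathcal G$ under that distribution. Both $C_t$ and $A_t$ are deterministic functions of time. The prior step runs a reverse diffusion for time $t^*$, starting at noise level $\sigma(t^*)=\rho$. It replaces the score $\nabla\log p(x;\sigma(t))$ of the noised prior by a model $s_\theta(x,t)$. Its scalar drift and noise coefficients are $h(t)$ and $\delta(t)$. For the standard reverse diffusion $-h(t)=\delta(t)^2=2\dot\sigma(t)\sigma(t)$, but our proof works for any choice.

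\textbf{Stochastic Calculus.}
Besides It\^o's formula, we use two standard facts \citep[Chapters~4 and~5]{legall2016}. Let $w$ be a Brownian motion on $[0,T]$.
\begin{itemize}
\item \emph{Girsanov's theorem.} If $v$ is progressively measurable and $\int_0^T\|v_t\|^2\df t$ is bounded by a constant, then $\exp(-\int_0^Tv_t\cdot\df w_t-\frac12\int_0^T\|v_t\|^2\df t)$ is the terminal value of a martingale of mean one. Under the probability measure with this density, $w_t+\int_0^tv_r\,\df r$ is a Brownian motion in the same filtration.
\item \emph{Quadratic variation.} If a continuous semimartingale has local martingale part $\int\gamma_t\cdot\df w_t$, then its sums of squared increments, along nested partitions of a compact interval with mesh tending to zero, converge in probability to the integral of $\|\gamma_t\|^2$ over that interval.
\end{itemize}

\textbf{Fluctuation Theorems.}
Identities of the form $\EE e^{-\Sigma}=1$ are known in physics as integral fluctuation theorems \citep{seifert2005}. \citet{kolchinsky2021} prove one for the change in a log-likelihood ratio when two laws follow the same dynamics. Our first lemma combines that observation with Girsanov's theorem, localized by stopping as in \citet{chen2023}. The link between mean dissipation and quadratic variation is also known. \citet{pigolotti2017} obtain it from the Fokker--Planck equation, and \citet{fontbona2016} and \citet{karatzas2020} obtain it in reversed time. We deduce the dissipation bound directly from the fluctuation inequality. To our knowledge this deduction is new. The bound itself is not.

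\section{Method}\label{sec:method}

Sec.~\ref{sec:setup} writes a whole run of the sampler as one stochastic differential equation. Sec.~\ref{sec:idea} introduces the process on which the proof rests, and Sec.~\ref{sec:theory} states the theorem.

\subsection{Both steps via a single equation}\label{sec:setup}

Let $T_k=k(t^\dagger+t^*)$. For $0\le k<K$, the $k$-th likelihood step is the interval $(T_k,T_k+t^\dagger)$ and the $k$-th prior step is $(T_k+t^\dagger,T_{k+1})$. In the latter we write $\bar t=T_{k+1}-t$. Each step starts where the previous one ended. The \emph{reference process} and the \emph{approximate process} solve
\begin{equation}\label{eq:sde}
\df x_t=b_t\,\df t+H_t\,\df w_t,\qquad
\df\tilde x_t=\tilde b_t\,\df t+H_t\,\df w_t,
\end{equation}
where each drift is evaluated at the position $x$ and anchor $a$ of its own process:
\begin{center}
\renewcommand{\arraystretch}{1.35}
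\begin{tabular}{lll}
\toprule
 & Likelihood step & Prior step\\
\midrule
$b_t$ & $-C_t\bigl[\nabla f(x)+\rho^{-2}(x-a)\bigr]$ & $-h(\bar t)\,\nabla\log p(x;\sigma(\bar t))$\\
$\tilde b_t$ & $-C_t\bigl[F_t(x)+\rho^{-2}(x-a)\bigr]$ & $-h(\bar t)\,s_\theta(x,\bar t)$\\
$H_t$ & $\sqrt{2C_t}$ & $\delta(\bar t)\,I$\\
\midrule
$u_t$ & $\sqrt{C_t/2}\,\bigl[F_t(x)-\nabla f(x)\bigr]$ & $\frac{h(\bar t)}{\delta(\bar t)}\bigl[s_\theta(x,\bar t)-\nabla\log p(x;\sigma(\bar t))\bigr]$\\
\bottomrule
\end{tabular}
\end{center}
Square roots are symmetric, and both processes use $C_t=\operatorname{Cov}(\tilde x_t)$. The last row defines $u_t$, and in both columns
\begin{equation}\label{eq:drift}
b_t=\tilde b_t+H_tu_t .
\end{equation}

The anchors in the $k$-th likelihood step are $\alpha_k(x_{T_k})$ and $\alpha_k(\tilde x_{T_k})$, for a measurable map $\alpha_k:\RR^n\to\RR^n$. A constant map gives a \emph{fixed anchor}, as in the proof of \citet{zheng2025}. The identity map gives the \emph{particle's own anchor}, as in their algorithm.

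The \emph{state} $S_t$ of the reference process is the pair (anchor, position) during a likelihood step, and the position alone at all other times. We define $\tilde S_t$ likewise. Both are Markov processes, and we denote their laws by $\mu_t$ and $\tilde\mu_t$. With fixed anchors these are simply the laws of $x_t$ and $\tilde x_t$. Gradients always act on the position.

\subsection{Fisher divergence via quadratic variation}\label{sec:idea}

Let $\ell_t=\log(\df\mu_t/\df\tilde\mu_t)$. From now on $u_t$ and $\nabla\ell_t$ are evaluated along the reference process. Define
\begin{equation}\label{eq:Y}
Y_t=\ell_t(S_t)-L_t,\qquad
L_t=\int_0^tu_r\cdot\df w_r+\frac12\int_0^t\|u_r\|^2\,\df r .
\end{equation}
Weighting the reference process by $e^{-\ell_s(S_s)}$ changes its law at time $s$ to $\tilde\mu_s$. Weighting it further by $e^{L_s-L_t}$ changes its drift on $[s,t]$ to $\tilde b$. Apart from a possible loss of mass, it then has law $\tilde\mu_t$ at time $t$, under which $e^{\ell_t}$ has mean one. This gives (Lemma~\ref{lem:mean})
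\[
\EE\,e^{Y_t-Y_s}\le1\qquad\text{for all }s<t .
\]
Now sum the nonnegative quantities $e^{\Delta}-1-\Delta$ over the increments $\Delta$ of $Y$ along a fine partition. The terms $e^\Delta-1$ have mean at most zero, and the terms $\Delta$ telescope. Since $e^\Delta-1-\Delta\sim\Delta^2/2$, we obtain a bound on the quadratic variation of $Y$, which is $\int\|H_t\nabla\ell_t-u_t\|^2\df t$ (Lemma~\ref{lem:qv}). The triangle inequality then removes $u_t$.

\subsection{Theoretical analysis}\label{sec:theory}

Notation and regularity conventions are in Appendix~\ref{sec:notation}. Assumptions~\ref{as:score}--\ref{as:null}, which define $\escore$ and $\emod$, are those of \citet{zheng2025}.

\begin{theorem}[Convergence analysis]\label{thm:main}
Fix $\rho>0$, $K\ge1$ and any anchor maps $\alpha_k$. Start the reference process from $\mu_0=\pi^X$ and the approximate process from a law $\tilde\mu_0$ with $\KL(\pi^X\|\tilde\mu_0)<\infty$. Let $\lambda^*$ be the infimum, over the likelihood steps, of the smallest nonzero eigenvalue of $C_t$, and let $\delta=\inf_{t\in[0,t^*]}\delta(t)^2$. If $\lambda^*,\delta>0$ and Assumptions~\ref{as:score}--\ref{as:null} hold, then
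\begin{equation}\label{eq:main}
\frac1{T_K}\int_0^{T_K}\FI(\mu_t\|\tilde\mu_t)\,\df t
\le\frac4{\min(\lambda^*,\delta)}
\left[\frac{\KL(\pi^X\|\tilde\mu_0)}{K(t^\dagger+t^*)}
+\frac{t^\dagger\emod+t^*\escore}{t^\dagger+t^*}\right].
\end{equation}
The bound remains true with $2\lambda^*$ in place of $\lambda^*$ and $\emod/2$ in place of $\emod$.
\end{theorem}

The complete proof is in Appendix~\ref{sec:proofs}.

\begin{remark}
With fixed anchors, Eq.~\eqref{eq:main} is exactly the inequality derived by \citet{zheng2025}. The two extra factors of $2$ come only from keeping the $2$ in $\sqrt{2C_t}$.

\textbf{Interpretation of the statement.}
At two points we take the meaning of the original theorem from its proof. First, its statement prints $\delta=\inf\delta(t)$, whereas its proof sets $\delta=\inf\delta(t)^2$. Second, its statement does not say how anchors enter $\mu_t$, whereas its proof puts the same fixed anchor in both drifts. When particles have their own anchors, our $\FI$ during a likelihood step is the Fisher divergence between the laws of the position given the anchor, averaged over the reference anchor. Sec.~\ref{sec:examples} shows that Eq.~\eqref{eq:main} becomes false if one uses the unconditional laws of the position instead, or if one omits the square in $\delta$.

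\textbf{Comparison to prior work.}
Our proof has no Fokker--Planck equation, no derivative of the KL divergence, no integration by parts and no reversed dynamics. There are therefore no boundary terms to control and no dominating functions to find: every limit is taken on nonnegative quantities. Eq.~\eqref{eq:drift} replaces the pseudo-inverse, the range condition and the weighted Young inequality of the original proof. The switches between steps need no treatment, because an increment across a switch contributes a nonnegative term that we discard. The quoted form of Girsanov's theorem says nothing about Fisher divergences; that part of the work is done in Lemma~\ref{lem:qv}.
\end{remark}

\section{Examples}\label{sec:examples}

The proof of Theorem~\ref{thm:main} does not depend on this section. In both examples $n=K=\rho=1$, $\mathcal G\equiv0$, the prior is $\mathcal N(0,1)$ and the score is exact. The prior step is the standard reverse diffusion with $\sigma(t)^2=t/t^*$, so $\delta(t)^2=1/t^*$. Then $\pi^X=\mathcal N(0,1)$ and $\emod=\escore=0$. We take $\tilde\mu_0=\mathcal N(1,1)$, so the initial KL divergence is $1/2$. In both examples we will have $C_t\ge C_0=1$. Thus $\lambda^*=1$, Assumption~\ref{as:null} is vacuous, and Eq.~\eqref{eq:main} reads
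\begin{equation}\label{eq:example}
\int_0^{T_1}\FI(\mu_t\|\tilde\mu_t)\,\df t\le\frac2{\min(1,\delta)} .
\end{equation}
We use the formula $\FI(\mathcal N(0,V)\|\mathcal N(m,V))=m^2/V^2$.

\subsection{The anchor cannot be averaged out}

Let $t^*=1$, so that $\delta=1$, and give each particle its own anchor. During the likelihood step, the position of either process is its anchor plus an independent displacement $\xi_t$, where
\[
\df\xi_t=-C_t\xi_t\,\df t+\sqrt{2C_t}\,\df w_t,\qquad \xi_0=0 .
\]
The variance $v_t$ of $\xi_t$ satisfies $\dot v_t=2C_t(1-v_t)$ with $C_t=1+v_t$, so $v_t=\tanh 2t$. The unconditional laws of the two positions are $\mathcal N(0,C_t)$ and $\mathcal N(1,C_t)$, and their Fisher divergence is $C_t^{-2}>1/4$. For these laws Eq.~\eqref{eq:example} fails whenever $t^\dagger\ge8$. The reason is that a likelihood step, however long, never forgets its anchor.

\subsection{The noise coefficient must be squared}

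Let $t^\dagger=1$ and fix the anchor at $0$. Then $\dot C_t=2C_t(1-C_t)$, so $C_t\equiv1$ during the likelihood step, which ends at the laws $\mathcal N(0,1)$ and $\mathcal N(e^{-1},1)$. In the clock $r=(t-1)/t^*\in[0,1]$, the prior step is $\df x=-x\,\df r/(2-r)+\df w_r$. The two laws remain Gaussian, with common variance $(4-r^2)/4$ and means $0$ and $e^{-1}(2-r)/2$. The prior step therefore contributes
\[
t^*\int_0^1\frac{4e^{-2}}{(2+r)^2}\,\df r=\frac{2t^*}{3e^2}
\]
to the left side of Eq.~\eqref{eq:example}. With $\delta=\inf\delta(t)$ and $t^*\ge1$, the right side would be $2\sqrt{t^*}$, and the inequality would fail for $t^*>9e^4$.

\section{Conclusion}

The convergence theorem of \texttt{Blade} follows from the fact that a likelihood ratio has mean at most one, applied on every interval of a fine partition. The argument uses little about the sampler beyond the Markov property and Eq.~\eqref{eq:drift}.

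It has the same limits as the original result. It concerns continuous time and infinitely many particles, and it assumes a smooth density ratio, whereas the analytic proofs for nondegenerate noise also reach rough drifts. It also compares the sampler only with the reference process. How close that process stays to $\pi^X$ when $t^\dagger$ is finite is a separate question.

\appendix

\section{Theory}

\subsection{Notation}\label{sec:notation}

We write $\|v\|_B^2=v^\top Bv$ for a positive semidefinite matrix $B$. With $\ell_t=\log(\df\mu_t/\df\tilde\mu_t)$, the two divergences are
\[
\KL(\mu_t\|\tilde\mu_t)=\EE\,\ell_t(S_t)\in[0,\infty],\qquad
\FI(\mu_t\|\tilde\mu_t)=\EE\,\|\nabla\ell_t(S_t)\|^2 .
\]
\citet{zheng2025} leave regularity implicit. They treat the equations as defining their processes, take logarithms of the densities, and differentiate the densities once in time and twice in space. We make explicit the two conventions that we need.
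\begin{itemize}
\item \emph{The equations are well posed.} With $C_t$ and $A_t$ regarded as given, each equation in \eqref{eq:sde} has a strong solution from every starting time and state, and any solution defined up to a stopping time agrees with it. Locally Lipschitz drifts and absence of explosion suffice. We write $\tilde P_{s,t}$ for the transition kernels of $\tilde S$, so that $\tilde\mu_s\tilde P_{s,t}=\tilde\mu_t$.
\item \emph{The ratio is smooth.} Inside each open step, and for almost every reference anchor, $\ell$ is of class $C^{1,2}$ in time and position.
\end{itemize}
We require no bounds on $\ell$ or its derivatives, either at infinity or near the ends of a step.

\subsection{Proofs}\label{sec:proofs}

\begin{assumption}\label{as:score}
The score error is finite:
\[
\escore=\max_{0\le k<K}\frac1{t^*}\int_{T_k+t^\dagger}^{T_{k+1}}\frac{h(\bar t)^2}{\delta(\bar t)^2}\,
\EE\bigl\|\nabla\log p(x_t;\sigma(\bar t))-s_\theta(x_t,\bar t)\bigr\|^2\,\df t<\infty .
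\]
\end{assumption}

\begin{assumption}\label{as:model}
The linearization error is finite:
\[
\emod=\max_{0\le k<K}\frac1{t^\dagger}\int_{T_k}^{T_k+t^\dagger}
\EE\bigl\|\nabla f(x_t)-F_t(x_t)\bigr\|_{C_t}^2\,\df t<\infty .
\]
\end{assumption}

\begin{assumption}\label{as:null}
The ratio $\df\mu_t/\df\tilde\mu_t$ exists and, almost surely, does not change when the position is shifted by vectors in $\ker C_t$.
\end{assumption}

By the definition of $u_t$, the first two assumptions give
\begin{equation}\label{eq:energy}
\mathcal E:=\EE\int_0^{T_K}\|u_t\|^2\,\df t\le K\bigl(\tfrac12t^\dagger\emod+t^*\escore\bigr)<\infty .
\end{equation}
In particular the stochastic integral in Eq.~\eqref{eq:Y} has mean zero, and $\EE L_{T_K}=\mathcal E/2$.

\begin{lemma}[Fluctuation inequality]\label{lem:mean}
For $0\le s<t\le T_K$ we have $\EE\,e^{Y_t-Y_s}\le1$.
\end{lemma}

\begin{proof}
Let $\tau_N$ be the first time at which $\int_s^{\,\cdot}\|u_r\|^2\df r$ reaches $N$, or $\infty$ if there is none. Apply Girsanov's theorem to $v=u\,\mathbf 1_{(s,\,t\wedge\tau_N]}$. Under the measure with density $\exp(L_s-L_{t\wedge\tau_N})$, whose expectation we denote by $\EE'$, the state $S_s$ still has law $\mu_s$ and $w'=w+\int_0^{\,\cdot} v_r\,\df r$ is a Brownian motion.

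Let $S'$ be the solution of the approximate equation that starts from $S_s$ at time $s$ and is driven by $w'$. By Eq.~\eqref{eq:drift}, $S$ solves the same equation on $[s,t\wedge\tau_N]$, so $S_t=S'_t$ on $\{\tau_N>t\}$. Using $e^{-\ell_s}\df\mu_s\le\df\tilde\mu_s$, we get
\begin{align*}
\EE\bigl[e^{Y_t-Y_s}\mathbf 1_{\tau_N>t}\bigr]
&\le\EE'\,e^{\ell_t(S'_t)-\ell_s(S_s)}
=\int\bigl(\tilde P_{s,t}e^{\ell_t}\bigr)\,e^{-\ell_s}\,\df\mu_s\\
&\le\int\tilde P_{s,t}e^{\ell_t}\,\df\tilde\mu_s
=\int e^{\ell_t}\,\df\tilde\mu_t=1 .
\end{align*}
By Eq.~\eqref{eq:energy}, $\mathbf 1_{\tau_N>t}\uparrow1$ almost surely as $N\to\infty$, and monotone convergence finishes the proof.
\end{proof}

\begin{lemma}[Quadratic variation bound]\label{lem:qv}
We have
\[
\EE\int_0^{T_K}\|H_t\nabla\ell_t-u_t\|^2\,\df t\le2\KL(\mu_0\|\tilde\mu_0)+\mathcal E .
\]
\end{lemma}

\begin{proof}
Let $\psi(z)=e^z-1-z\ge0$. For a partition $0=t_0<\dots<t_m=T_K$, put $\Delta_i=Y_{t_i}-Y_{t_{i-1}}$. Telescoping gives
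\[
\sum_i\psi(\Delta_i)=\sum_i\bigl(e^{\Delta_i}-1\bigr)+\ell_0(S_0)+L_{T_K}-\ell_{T_K}(S_{T_K}).
\]
By Lemma~\ref{lem:mean} and $\EE\,\ell_{T_K}(S_{T_K})\ge0$,
\begin{equation}\label{eq:sum}
\EE\sum_i\psi(\Delta_i)\le\KL(\mu_0\|\tilde\mu_0)+\mathcal E/2 .
\end{equation}

Let $U$ consist of one compact interval inside each of the $2K$ steps. By It\^o's formula, on each of these intervals $Y$ is a continuous semimartingale with local martingale part $\int(H_t\nabla\ell_t-u_t)\cdot\df w_t$. Take nested partitions that contain the endpoints of these intervals and have mesh tending to zero. The largest increment of $Y$ within $U$ tends to zero by continuity, and $\psi(z)/z^2\to1/2$ as $z\to0$. Hence
\[
\sum_{i:\,[t_{i-1},t_i]\subset U}\psi(\Delta_i)\;\longrightarrow\;\frac12\int_U\|H_t\nabla\ell_t-u_t\|^2\,\df t
\]
in probability, and so almost surely along a subsequence. Since $\psi\ge0$, Fatou's lemma bounds the mean of this limit by the right side of Eq.~\eqref{eq:sum}. Now let $U$ increase to the union of all the steps.
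\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a likelihood step, Assumption~\ref{as:null} makes $\nabla\ell_t$ orthogonal to $\ker C_t$, so $\|H_t\nabla\ell_t\|^2\ge2\lambda^*\|\nabla\ell_t\|^2$. In a prior step, $\|H_t\nabla\ell_t\|^2\ge\delta\|\nabla\ell_t\|^2$. In both cases,
\[
\min(2\lambda^*,\delta)\,\|\nabla\ell_t\|^2\le\|H_t\nabla\ell_t\|^2\le2\|H_t\nabla\ell_t-u_t\|^2+2\|u_t\|^2 .
\]
Take expectations, integrate in time and apply Lemma~\ref{lem:qv}:
\[
\min(2\lambda^*,\delta)\int_0^{T_K}\FI(\mu_t\|\tilde\mu_t)\,\df t\le4\KL(\pi^X\|\tilde\mu_0)+4\mathcal E .
\]
Inserting Eq.~\eqref{eq:energy} and dividing by $T_K\min(2\lambda^*,\delta)$ gives the sharper form of the bound, which implies Eq.~\eqref{eq:main}.
\end{proof}

\end{document}
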